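\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{microtype}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{enumitem,natbib}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}\newtheorem{proposition}{Proposition}\newtheorem{lemma}{Lemma}\newtheorem{corollary}{Corollary}\newtheorem{example}{Example}
\newcommand{\KL}{D_{\mathrm{KL}}}\newcommand{\E}{\mathbb{E}}\newcommand{\GL}{\mathrm{GL}}
\newcommand{\cA}{\mathcal{A}}\newcommand{\cH}{\mathcal{H}}\newcommand{\cR}{\mathcal{R}}
\newcommand{\one}{\mathbf{1}}\newcommand{\st}{\mathsf{s}}\newcommand{\ac}{\mathsf{a}}
\title{Bayes-Optimal Reinforcement Learning\\ Attains the Graves--Lai Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
The exact solution of a Bayes-adaptive Markov decision process is a standard ideal of exploration. It is defined by an average over environments, and that average does not determine its regret in any one of them. We show that it is also asymptotically optimal environment by environment. In episodic tabular problems with stage-dependent dynamics, known transition supports, and a uniform prior, every Bayes-optimal policy for $T$ episodes has regret $\GL(\theta)\ln T+O((\ln T)^{1-c})$ at every parameter $\theta$ outside an algebraic hypersurface. Here $\GL(\theta)$ is the Graves--Lai constant, which no uniformly good learner can improve. When all transitions have positive probability, the result holds at every interior parameter with a unique optimal policy. It extends to Dirichlet and correlated priors and to a general class of finite decision problems. The proof restricts Bayesian optimality to a neighborhood of the true environment after every history. These conditional guarantees transfer to the true environment at a cost proportional to the evidence accumulated for it. Total evidence has order $\ln T$, but we show that only $O(\ln\ln T)$ of it needs to be charged. A counterexample shows that vanishing Bayesian suboptimality alone permits polynomial regret.
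\end{abstract}

\section{Introduction}
A learner with a prior over environments and a known lifetime can settle the tradeoff between exploration and exploitation by dynamic programming. For Markov decision processes (MDPs), this gives the Bayes-adaptive policy \citep{martin1967,duff2002}. Bayesian reinforcement learning algorithms approximate that policy \citep{ghavamzadeh2015}, and it is the optimum of the training objective in memory-based meta-learning \citep{ortega2019}. Once deployed, however, the policy faces a single environment. This paper asks whether it explores that environment as efficiently as a learner can.

The benchmark is classical. A learner whose regret is subpolynomial in every environment has regret at least $(\GL(\theta)-o(1))\ln T$ in environment $\theta$ \citep{lairobbins1985,graveslai1997}. The constant is the cost of the cheapest experiment that rules out the alternatives which look identical under the optimal policy but admit a better one. For the exact Bayesian policy, \citet{lattimore2016} proves logarithmic regret with two Gaussian arms and an unspecified constant. His discussion of the related Gittins strategy leaves open the optimal constant, discrete rewards, and richer decision models. We know of no earlier logarithmic bound for the exact policy in MDPs with unknown transitions.

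\paragraph{From average to task-wise optimality.}
Bayes-risk asymptotics do not answer the question. Already in bandits, the Bayes regret has order $\ln^2T$ and is dominated by near ties \citep{lai1987}. Moreover, the histories typical of $\theta$ have polynomially small probability under the prior. A policy can behave badly on all of them and lose almost nothing on average.

We start from two observations of \citet[Propositions~2 and~5]{suwandi2026} about approximate mixture predictors. A guarantee under a mixture transfers to one task at a price set by the evidence for that task at the time of use. Such a guarantee can also be localized to a prefix-free set of histories. In that work, the price is exponential in the evidence, and this cannot be avoided under a single ex ante budget. An optimal policy has a new budget after every history. Applying the localization repeatedly then makes the price linear in the evidence.

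\paragraph{Contributions.}
We study finite decision problems in which each episode makes adaptive draws from unknown categorical distributions.
\begin{enumerate}[leftmargin=*,itemsep=2pt]
\item \emph{Conditional budgets} (Section~\ref{sec:budgets}). Every Bayes-optimal policy has regret $O(\ln^2T)$ at every interior parameter with a unique optimal decision (Theorem~\ref{thm:coarse}). One logarithm is a testing cost and the other is evidence.
\item \emph{Evidence that need not be charged} (Section~\ref{sec:evidence}). Almost all evidence comes from playing the optimal decision. After polylogarithmically many episodes, the Bayesian value is insensitive to it (Proposition~\ref{prop:compare}). This lowers the price of transfer to $O(\ln\ln T)$ (Proposition~\ref{prop:transfer}).
\item \emph{The exact constant} (Sections~\ref{sec:constant} and~\ref{sec:mdp}). At every regular parameter, the regret is
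\[
\GL(\theta)\ln T+O\bigl((\ln T)^{1-c}\bigr)
\]
for some $c>0$ (Theorem~\ref{thm:main}). In episodic MDPs with any known transition supports, all parameters outside an algebraic hypersurface are regular (Corollary~\ref{cor:mdp}).
\end{enumerate}
Appendix~\ref{app:support} proves the elementary posterior estimates. The argument uses no index representation of the policy and does not require an independent prior.

\subsection{Related work}
\paragraph{Instance-optimal exploration.}
\citet{graveslai1997} and \citet{burnetas1997} establish asymptotic lower bounds and matching policies for controlled Markov chains. \citet{ok2018} treat structured MDPs, and \citet{tirinzoni2021} give the episodic lower bound with its navigation constraints. \citet{dongma2023} and \citet{wagenmaker2023} attain the bound in general decision problems. These algorithms are designed around the lower bound, whereas the policy studied here only maximizes expected reward. The comparison policy in Section~\ref{sec:constant} follows the estimate, explore, and verify pattern of \citet{lattimore2017} and \citet{dongma2023}.

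\paragraph{Bayesian policies in fixed environments.}
Several tractable Bayesian rules have strong fixed-parameter guarantees in bandits, including Thompson sampling \citep{agrawal2012}, Bayes-UCB \citep{kaufmann2018}, and the finite-horizon Gittins strategy \citep{lattimore2016}. Exact Bayesian optimality does not always bring such guarantees. It can be inefficient for best-arm identification \citep{komiyama2022}, and it can stop exploring under unfavorable universal priors \citep{leikehutter2015}. \citet{kolterng2009} separate near-Bayesian exploration from PAC exploration in MDPs.

\paragraph{Tools.}
The passage from uniform conditional means to exponential tails is the argument of \citet{khasminskii1959}. Controlling an inverse posterior probability is familiar from \citet{agrawal2012}. The new step is to show that the optimal policy's exploration remains nearly optimal for a second Bayesian model, in which the parameters observed under the optimal decision are known.

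\section{Finite-horizon episodic setup}\label{sec:setup}
There are finitely many \emph{sources}. Source $i$ has a finite alphabet of size $d_i+1$ and an unknown distribution $u_i$. The parameter $u$ ranges over the product $\Theta$ of these simplices. We write $|\cdot|$ for the maximum norm and $du$ for Lebesgue measure normalized to mass one. Inequalities between vectors are coordinatewise.

A \emph{decision} is a finite rooted tree. Each internal node is labeled by a source and has one child per outcome. Each leaf carries a reward in $[0,1]$. In an episode, the learner picks a tree, descends it using fresh independent draws, and observes the leaf. The set $\cA$ of decisions is finite with at least two elements, and every source occurs in some tree. The mean reward $f_a(u)$ is a polynomial. Put $\Delta_a(u)=\max_bf_b(u)-f_a(u)$.

A history $h$ lists the decisions and leaves of $|h|$ episodes. For a possibly randomized policy $\sigma$ and a probability measure $\mu$ on $\Theta$, define
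\[
R_m^\sigma(u)=\E_u^\sigma\sum_{t=1}^m\Delta_{a_t}(u),\qquad
\cR(\mu,m)=\min_\sigma\int R_m^\sigma\,d\mu .
\]
Both are nondecreasing in $m$. Call $\sigma$ \emph{$\zeta$-optimal for $(\mu,m)$} if $\int R_m^\sigma\,d\mu\le\cR(\mu,m)+\zeta$. We abbreviate $\int\chi\,d\mu$ to $\mu(\chi)$.

The prior has the form
\begin{equation}
w(du)=\omega(u)\prod_{i,x}u_{ix}^{\alpha_{ix}}\,du,\label{eq:prior}
\end{equation}
where $\alpha_{ix}\ge0$ and $\omega$ is positive and Lipschitz on $\Theta$. This includes Dirichlet priors with parameters at least one, and $\omega$ may correlate the sources.

Throughout, $\pi$ is any \emph{Bayes-optimal} policy, meaning that it is $0$-optimal for $(w,T)$. Randomized optimal policies are mixtures of deterministic ones, and our estimates are uniform in $\pi$, so we take $\pi$ deterministic. Write $h_t$ for its history after $t$ episodes and $w_h$ for the posterior. Every history consistent with $\pi$ has positive prior probability. Hence the continuation of $\pi$ at such a history is $0$-optimal for $(w_h,T-|h|)$.

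\subsection{The benchmark and regular environments}
Fix a true parameter $\theta$ with positive coordinates and a unique optimal decision $a^\star$. These two conditions are standing assumptions. Playing any other decision is a \emph{deviation}. Write $\Delta=(\Delta_a(\theta))_{a\ne a^\star}$, let $\Delta_{\min}$ be its smallest entry, and put $\Delta_\star(u)=\Delta_{a^\star}(u)$.

Let $I$ be the set of sources occurring in $a^\star$ and let $J$ be its complement. Split parameters accordingly as $u=(y,v)\in\Theta_I\times\Theta_J$ and $\theta=(\phi,\psi)$. Define
\[
g(u)=\max_{a\ne a^\star}f_a(u)-f_{a^\star}(u),\qquad
\Lambda=\{v\in\Theta_J:g(\phi,v)>0\}.
\]
Thus $g$ is Lipschitz and $\Delta_\star=\max\{g,0\}$. Let $p_{ai}$ be the expected number of draws from source $i$ in one play of $a$ under $\theta$. For a nonnegative vector $N=(N_a)_{a\ne a^\star}$, set
\begin{equation}
K(N)=\inf_{v\in\Lambda}\sum_{a\ne a^\star}N_a\sum_{j\in J}p_{aj}\KL(\psi_j\Vert v_j),\qquad
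\GL(\theta)=\inf\{\langle\Delta,N\rangle:K(N)\ge1\}.\label{eq:gl}
\end{equation}
Logarithms are natural and $0\cdot\infty=0$. The inner sum is the divergence between the leaf laws of $a$ under $\theta$ and $(\phi,v)$, so $\GL(\theta)$ is the Graves--Lai constant. The function $K$ is nondecreasing, positively homogeneous, and superadditive. Since $\Lambda$ is bounded away from $\psi$, we have $K(\one)>0$ and $\GL(\theta)<\infty$. If $\Lambda$ is empty, then $K=\infty$ and $\GL(\theta)=0$.

Call $\theta$ \emph{regular} if the following conditions also hold.
\begin{enumerate}[label=(R\arabic*),leftmargin=*,itemsep=1pt]
\item Every $v$ with $g(\phi,v)\ge0$ belongs to the closure of $\Lambda$.
\item Some $\cA_0\subseteq\cA$ contains an optimal decision for every $u\in\Theta$, no tree in $\cA_0$ repeats a source along a path, and the functions $f_b(\phi,\cdot)$ for $b\in\cA_0$ are pairwise distinct.
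\end{enumerate}
The first condition says that a tie with $a^\star$ can be broken against it. The second ensures that near ties are rare.

\subsection{Posteriors, evidence, and tests}
Put $\ell=\ln T$ and assume that $T$ is large. Positive constants $c,C$ may change between occurrences. They depend on the decision problem, $w$, and $\theta$, but not on $T$, the policy, or the history.

Let $N(h)$ count the deviations of each type, let $D(h)$ be their total, and write $D_T=D(h_T)$. Let $n_{ix}$ count the draws of $x$ from source $i$, with $n_i=\sum_xn_{ix}$. Define
\[
L_{i,h}(u_i)=\prod_x(u_{ix}/\theta_{ix})^{n_{ix}+\alpha_{ix}},\qquad
L_h^I=\prod_{i\in I}L_{i,h},\qquad L_h^J=\prod_{j\in J}L_{j,h}.
\]
Then $w_h$ has density $\omega L_h^IL_h^J/Z(h)$ for a normalizer $Z(h)$. We also use the \emph{informed posterior} $w_h^\phi$, under which $y=\phi$ and $v$ has density $\omega(\phi,v)L_h^J(v)/Z^\phi(h)$. Plays of $a^\star$ do not change it. Its value at the empty history is denoted $w^\phi$. Integrating over $\{u_i\ge(1-1/(n_i+2))\theta_i\}$ gives
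\begin{equation}
\int L_{i,h}\,du_i\ge c(n_i+1)^{-d_i},\qquad\text{so}\qquad Z(h)\ge T^{-C}\ \text{ for }|h|\le T.\label{eq:smallball}
\end{equation}

Let $P_\theta$ be the law of $\pi$'s history under $\theta$. For a weight $\chi:\Theta\to[0,1]$, let $Q$ be its law when the parameter is drawn proportionally to $\chi w$. If $h$ extends $h^0$, Bayes' rule gives
\begin{equation}
\frac{P_\theta(h\mid h^0)}{Q(h\mid h^0)}=\frac{Z(h^0)\,w_{h^0}(\chi)}{Z(h)\,w_h(\chi)}.\label{eq:evidence}
\end{equation}
The logarithm of this ratio is the \emph{evidence} for $\theta$ between $h^0$ and $h$. The same identity holds with $w^\phi,Z^\phi$ in place of $w,Z$.

We need one family of tests. For $\mathcal B\subseteq\cA$, let $\varrho(u)$ be the largest $|u_i-\theta_i|$ among sources occurring in $\mathcal B$. If node $z$ of a tree has label $i$ and child $zx$, their probabilities of being reached satisfy
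\[
P_\theta(z)\,|u_{ix}-\theta_{ix}|\le|P_u(zx)-P_\theta(zx)|+|P_u(z)-P_\theta(z)|.
\]
The largest discrepancy in leaf probabilities over $\mathcal B$ therefore lies between $c\varrho(u)$ and $C\varrho(u)$. Play each member of $\mathcal B$ exactly $n$ times and compare the leaf frequencies with their probabilities under $\theta$. By Hoeffding's inequality, this gives a \emph{test of radius $\epsilon$}. Except with probability $Ce^{-cn\epsilon^2}$, it accepts when $\varrho(u)\le c_0\epsilon$ and rejects when $\varrho(u)>\epsilon$. Here $c_0\in(0,1)$ is fixed, and the constants do not depend on $\epsilon$ or $n$.

\section{Conditional budgets and evidence}\label{sec:budgets}
An optimal policy cannot neglect a region of parameters that is cheap to recognize.

\begin{lemma}[Screening]\label{lem:screen}
Let $\sigma$ be $\zeta$-optimal for $(\mu,m)$. Suppose a test uses at most $n$ episodes and accepts with probability $\chi(u)$. Then every policy $\rho$ satisfies
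\[
\int\chi R_m^\sigma\,d\mu\le\zeta+n+\int\chi R_m^\rho\,d\mu .
\]
\end{lemma}
\begin{proof}
Run the test and discard its data. Start $\rho$ on acceptance and $\sigma$ on rejection, stopping after $m$ episodes in total. At $u$, this policy has regret at most $n+\chi R_m^\rho+(1-\chi)R_m^\sigma$. Its average regret is at least $\int R_m^\sigma\,d\mu-\zeta$.
\end{proof}

Fix $\epsilon_0\in(0,1)$ so that every deviation costs at least $\Delta_{\min}/2$ when $|u-\theta|\le\epsilon_0$, and set $U=\{u:|u-\theta|\le c_0\epsilon_0\}$. A test of radius $\epsilon_0$ with $\mathcal B=\cA$ and $C\ell$ episodes accepts with probability at least $1/2$ on $U$. It accepts with probability at most $1/T$ wherever $a^\star$ is suboptimal. Let $\rho$ always play $a^\star$. For every $\mu$, every $m\le T$, and every $1$-optimal $\sigma$, the lemma gives
\begin{equation}
\int_U\E_u^\sigma[\text{number of deviations}]\,\mu(du)\le C\ell.\label{eq:coarsebudget}
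\end{equation}

The next lemma converts budgets of this kind into statements under $\theta$.

\begin{lemma}[Transfer at a price linear in the evidence]\label{lem:tail}
Fix a history $h^0$, a law $Q$ on its continuations, and a set $\cH$ of histories extending it. Let $x(\cdot)\ge0$ vanish outside $\cH$, and let $b>0$. Suppose every $h\in\cH$ satisfies
\[
\E_Q\Bigl[\sum_{t\ge|h|}x(h_t)\Bigm|h\Bigr]\le b,\qquad
P_\theta(h\mid h^0)\le e^\lambda Q(h\mid h^0).
\]
Then $P_\theta(\sum_tx(h_t)>3bj\mid h^0)\le e^{\lambda-j}$ for every integer $j\ge0$.
\end{lemma}
\begin{proof}
Let $\tau_j$ be the first $t$ with $\sum_{t'\le t}x(h_{t'})>3bj$. If it is finite, then $h_{\tau_j}\in\cH$. The event $\tau_{j+1}<\infty$ requires $\sum_{t\ge\tau_j}x(h_t)>3b$. By Markov's inequality, this has $Q$-probability at most $1/3$ given $h_{\tau_j}$. Hence $Q(\tau_j<\infty\mid h^0)\le3^{-j}$. The possible values of $h_{\tau_j}$ form a prefix-free subset of $\cH$. Sum the likelihood-ratio bound over that subset.
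\end{proof}

\begin{theorem}[Polylogarithmic regret]\label{thm:coarse}
Under the standing assumptions, there is $\gamma>0$ such that, for all $z\ge1$,
\[
P_\theta(D_T>Cz\ell^2)\le Cz^{-1-\gamma}+T^{-2}.
\]
In particular, $R_T^\pi(\theta)=O(\ln^2T)$. Regularity is not required.
\end{theorem}
\begin{proof}
We may assume $z\le T$. Let $Q$ correspond to $\chi=\one_U$, let $\cH=\{h:w_h(U)\ge1/z\}$, and let $x$ indicate a deviation at a history in $\cH$. Equation~\eqref{eq:coarsebudget} gives $b=Cz\ell$. Equations~\eqref{eq:smallball} and~\eqref{eq:evidence} give $\lambda=C\ell$ from the empty history. By Lemma~\ref{lem:tail}, more than $Cz\ell^2$ such deviations occur with probability at most $T^{-2}$. By Lemma~\ref{lem:mass}(i), the history ever leaves $\cH$ with probability at most $Cz^{-1-\gamma}$. Integrating the tail up to $T$ bounds $\E_\theta D_T$.
\end{proof}

Fix an integer $B\ge2+2/\gamma$. The same integration gives
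\begin{equation}
\E_\theta[D_T;\,D_T>\ell^B]\le C,\qquad P_\theta(D_T>\ell^B)\le C\ell^{-B}.\label{eq:truncate}
\end{equation}

\begin{example}[An ex ante guarantee is insufficient]\label{ex:exante}
Take two Bernoulli arms with the uniform prior and true means $1>\theta_1>\theta_2>0$. Put $n=\lfloor T/2\rfloor$. Consider the event that the number of successes in the first $n$ draws of arm~1 is within $\sqrt T$ of $n\theta_1$. Modify $\pi$ to play arm~2 in the last $\lfloor T^{1/4}\rfloor$ episodes if it has observed this event by then.

Under the prior, the number of successes is uniform on $\{0,\dots,n\}$. The modification therefore adds $O(T^{-1/4})$ Bayes regret. Under $\theta$, Chebyshev's inequality and Theorem~\ref{thm:coarse} show that it is triggered with probability at least $7/8-o(1)$. The regret at $\theta$ is $\Omega(T^{1/4})$.
\end{example}

\section{Evidence from the optimal decision}\label{sec:evidence}
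Assume from now on that $\theta$ is regular. The extra logarithm in Theorem~\ref{thm:coarse} arises because $\phi$ is learned to precision $T^{-1/2}$. We show that most of this precision has a negligible effect on the value of exploring.

\subsection{The shape of the alternatives}
\begin{lemma}[Thickness]\label{lem:thick}
There is an integer $k\ge2$ with the following property. For all small $s>0$, define
\[
\Lambda_s^+=\{v:g(\phi,v)\ge-s^k\},\qquad
\Lambda_s^-=\{v:g(\phi,v)\ge s^k,\ v\ge s^k\one\}.
\]
Let $F$ be a nonnegative combination of monomials in $v$ with nonnegative real exponents and total degree at most $n$. Then
\begin{equation}
\sup_{\Lambda_s^+}F\le(1-s)^{-n}s^{-k}\int_{\Lambda_s^-}F\,dv,\label{eq:thick}
\end{equation}
where the supremum over an empty set is zero.
\end{lemma}
\begin{proof}
For $s\in(0,1)$, call $r\in(0,1]$ admissible if every $v$ with $g(\phi,v)\ge-r$ admits $v'\in\Theta_J$ with $v'\ge(1-s/2)v$, $v'\ge r\one$, and $g(\phi,v')\ge r$. Decreasing $r$ preserves admissibility.

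Some $r$ is admissible. Otherwise, counterexamples $v_j$ for $r=1/j$ have a limit point $v$ with $g(\phi,v)\ge0$. By (R1) and continuity, $\Lambda$ contains strictly positive vectors arbitrarily near $v$. A sufficiently near one exceeds $(1-s/2)v$ strictly in every coordinate. It serves as $v'$ for all late members of the convergent subsequence, a contradiction.

By the Tarski--Seidenberg theorem, the supremum of the admissible values is a semialgebraic function of $s$. A positive semialgebraic function on $(0,1)$ is bounded below by a power of $s$ near zero \citep[Proposition~2.6.1]{bcr1998}. Thus $r=s^{k_0}$ is admissible for some $k_0\ge1$ and all small $s$.

Given $v$ and its $v'$, consider $(1-cr)v'+cr\Theta_J$ for a small constant $c$. Its volume is a fixed power of $cr$. Its points dominate $(1-s)v$ and $(r/2)\one$, and they satisfy $g(\phi,\cdot)\ge r/2$. For large $k$, every $v\in\Lambda_s^+$ therefore has a subset of $\Lambda_s^-$ of volume at least $s^k$ on which $F\ge(1-s)^nF(v)$.
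\end{proof}

Set $s_0=\ell^{-B}$ and measure the remaining likelihood of the alternatives by
\[
Y(h)=\int_{\Lambda_{s_0}^-}L_h^J\,dv.
\]
The process $Y(h_t)$ is a nonnegative $P_\theta$-martingale.

\subsection{Typical and good histories}
Put $c_1=\frac14\min_{i\in I}p_{a^\star i}$. A history $h$ of length $t\le T$ is \emph{typical} if
\begin{enumerate}[label=(T\arabic*),leftmargin=*,itemsep=1pt]
\item $D(h)\le\ell^B$,
\item $|n_{ix}-n_i\theta_{ix}|\le\sqrt{(B+1)n_i\ln\ell}$ for all $i,x$, and
\item $n_i\ge c_1t$ for all $i\in I$, provided that $t\ge\ell^{B+1}$.
\end{enumerate}

\begin{lemma}[Typical posteriors]\label{lem:typical}
Let $h$ be a typical history or a one-episode extension of one. With $t=|h|$ and $d_I=\sum_{i\in I}d_i$,
\begin{enumerate}[label=(\alph*),leftmargin=*,itemsep=1pt]
\item $\sup L_h^J\le\ell^C$, and both $Z^\phi(h)$ and $(t+1)^{d_I/2}Z(h)$ lie in $[\ell^{-C},\ell^C]$,
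\item $w_h(|y-\phi|>\delta)\le T^{-2}$ whenever $t>\max\{\ell^{B+1},\ell^2\delta^{-2}\}+1$, and
\item $\cR(w_h,T)$ and $\cR(w_h^\phi,T)$ are at most $\ell^C$.
\end{enumerate}
\end{lemma}
\begin{proof}
One episode changes each count by a bounded amount, so Lemma~\ref{lem:laplace} applies with $z=\ell^C$ in either case. Sources in $J$ have at most $C\ell^B$ draws. Sources in $I$ have between $ct$ and $Ct$ draws unless $t\le\ell^{B+1}+1$. This proves (a). It also bounds the probability in (b) by $T^Ce^{-ct\delta^2}\le T^{-2}$.

For (c), use the policy of Lemma~\ref{lem:ucb}. If $t\le\ell^{B+1}+1$, the density of $w_h$ is at most $\ell^C$, and the joint integral in that lemma applies. Otherwise, (b) confines $y$ to a fixed neighborhood of $\phi$ up to probability $T^{-2}$. The conditional density of $v$ is at most $\ell^C$ by (a), so the integral over $v$ applies. This last bound also covers $w_h^\phi$.
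\end{proof}

\begin{lemma}[Exploration is not postponed]\label{lem:good}
There is a constant $A$ such that, with $P_\theta$-probability at least $1-C\ell^{-B}$, every $h_t$ is typical and satisfies
\begin{equation}
Y(h_t)\le\ell^A/(t+1).\label{eq:good}
\end{equation}
\end{lemma}
\begin{proof}
Condition (T1) follows from \eqref{eq:truncate}. For (T2), apply Hoeffding's maximal inequality on each of the $O(\ell)$ dyadic ranges of $n_i$. Each range fails with probability at most $2\ell^{-B-1}$. Under (T1), at least half of the first $t\ge\ell^{B+1}$ decisions equal $a^\star$. Azuma's inequality then gives (T3), except with probability $Ce^{-ct}$ at time $t$.

Apply Lemma~\ref{lem:tail} with the full prior and $x(h)=w_h(\Delta_{\pi(h)})$ on typical histories. Lemma~\ref{lem:typical}(c) gives $b=\ell^C$, and \eqref{eq:smallball} gives $\lambda=C\ell$. Thus $\sum_tx(h_t)\le\ell^C$, except with probability $T^{-2}$.

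Once $|h|$ exceeds a fixed power of $\ell$, Lemma~\ref{lem:typical}(b) places most of $w_h$ on $|y-\phi|\le cs_0^k$. There $\Delta_\star(y,v)\ge s_0^k/2$ for $v\in\Lambda_{s_0}^-$. By (a), it follows that $w_h(\Delta_\star)\ge\ell^{-C}Y(h)$. For $t$ beyond a fixed power of $\ell$, the policy chooses $a^\star$ at least $t/4$ times in $[t/2,t)$. Consequently, for some constant $A'$,
\[
\min_{t'\le t}Y(h_{t'})\le\ell^{A'}/(t+1)\qquad\text{whenever }t+1\ge\ell^{A'}.
\]
By Ville's inequality, after $Y$ first falls to $2^{-j}$ or below, it exceeds $\ell^{B+1}2^{-j}$ with probability at most $\ell^{-B-1}$. A union bound over $0\le j\le\log_2(T+1)$ proves \eqref{eq:good} for these $t$. For smaller $t$, use $Y\le\ell^C$ from (a).
\end{proof}

Call a history of $\pi$ \emph{good} if it and all its prefixes are typical and satisfy \eqref{eq:good}.

\subsection{Comparison with an informed learner}
Write $W(h)=\cR(w_h^\phi,T)$.

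\begin{proposition}[Insensitivity to the observed parameters]\label{prop:compare}
Let $\delta$ be a sufficiently small fixed negative power of $\ell$, and put $t_2=\lfloor\delta T\rfloor$. There is an integer $t_1\le\ell^C$ with the following property. If $h$ is good or a one-episode extension of a good history, and $t_1\le|h|\le t_2$, then
\[
w_h(|y-\phi|>\delta)\le T^{-2},\qquad
|\cR(w_h,T-|h|)-W(h)|\le\ell^{-B-1}.
\]
\end{proposition}
\begin{proof}
We will choose an integer $n\ge\ell^B$, then $\delta$, then $t_1$, all as powers of $\ell$ up to rounding. Constants in the estimates below do not depend on these choices. Lemma~\ref{lem:typical}(b) gives the first claim for large $t_1$.

\emph{Step 1. Reduction to one policy.} Let $\nu$ be the law of $v$ under $w_h^\phi$, and let $\mathcal Y=\{y:|y-\phi|\le\delta\}$. For $y\in\mathcal Y$, the conditional law of $v$ under $w_h$ has density $1\pm C\delta$ relative to $\nu$. Put $m=T-t_2$, and let $y'\in\mathcal Y$ and a policy $\sigma$ jointly minimize $\int R_m^\sigma(y',v)\,\nu(dv)$. Call the minimum $S$. Then $S\le W(h)\le\ell^C$, and both values being compared are at least $(1-C\delta)S$. For small $\delta$, it suffices to find one policy $\rho$ such that
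\begin{equation}
\int R_T^\rho(y,v)\,\nu(dv)\le S+\ell^{-B-2}\qquad\text{for every }y\in\mathcal Y.\label{eq:onepolicy}
\end{equation}
Indeed, both values are then at most $(1+C\delta)(S+\ell^{-B-2})+T^{-1}$.

\emph{Step 2. Simulation.} The policy $\rho$ simulates $\sigma$ for $m$ episodes. It generates the outcomes of $a^\star$ privately from $y'$, and it plays the deviations in the real environment. If the simulation ends with at most $n$ deviations, $\rho$ \emph{commits} to $a^\star$. If $\sigma$ requests deviation $n+1$, then $\rho$ \emph{escapes} to the policy of Lemma~\ref{lem:ucb}.

Under $(y',v)$, the simulation has the law of a run of $\sigma$ up to escape. Under $(y,v)$, the probability of each simulated path changes by a factor $1\pm Cn\delta$, because only $Cn$ draws are real and $\phi$ is interior. Let $p(v)$ be the probability of committing under $(y',v)$. Let $S_1$ be the $\nu$-average regret of $\sigma$'s first $n$ deviations at $y'$. Then
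\[
S\ge S_1+S_2,\qquad S_2=(m-n)\int\Delta_\star(y',v)\,p(v)\,\nu(dv).
\]
At $y$, the deviations played during the simulation cost at most $S_1+Cn^2\delta$ on average.

\emph{Step 3. Cost of committing.} Take $s=1/n$ and require $\delta\le cs^k$. Since $g$ is Lipschitz,
\[
\Delta_\star(y,v)\le\Delta_\star(y',v)+C\delta\,\one\{v\in\Lambda_s^+\},
\]
and $\Delta_\star(y',v)\ge s^k/2$ on $\Lambda_s^-$. The function $pL_h^J$ is a nonnegative combination of monomials of degree at most $Cn$. Lemma~\ref{lem:thick} gives
\[
\int_{\Lambda_s^+}p\,d\nu\le Cn^k\int_{\Lambda_s^-}p\,d\nu\le Cn^{2k}\int\Delta_\star(y',v)\,p(v)\,\nu(dv).
\]
As $T/(m-n)\le1+C\delta$, committing costs at most $(1+Cn^{2k}\delta)S_2$.

\emph{Step 4. Cost of escaping.} On $\Lambda_{s_0}^+$, Lemmas~\ref{lem:thick} and~\ref{lem:typical}(a) bound the density of $\nu$ by $\ell^CY(h)$. One episode increases $Y$ by at most a constant factor, so this density is at most $\ell^C/t_1$. By Lemma~\ref{lem:ucb}, escapes on this set cost at most $\ell^C/t_1$.

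Outside $\Lambda_{s_0}^+$, each deviation costs at least $s_0^k/2$ at both $y$ and $y'$. The integral of $1-p$ over this region is therefore at most $2S/(ns_0^k)$. Replacing $y'$ by $y$ at most doubles the escape probability. Each escape there costs at most $C\ell s_0^{-k}$ in expectation, so the contribution is at most $\ell^C/n$.

Altogether, the integral in \eqref{eq:onepolicy} is at most
\[
S+\ell^C\bigl(n^{-1}+n^{2k}\delta+t_1^{-1}\bigr).
\]
Choosing $n$, $\delta$, and $t_1$ in that order completes the proof.
\end{proof}

For a history $h$, call $(w_h,T-|h|)$ and $(w_h^\phi,T)$ its two \emph{continuation problems}. We write $N'$ for the deviation counts of a policy run in either problem.

\begin{proposition}[Transfer at price $\ln\ln T$]\label{prop:transfer}
Let $\chi:\Theta\to[0,1]$, let $G$ be a nondecreasing function of the deviation counts, let $\cH$ be a set of good histories, and let $b>0$. Suppose that for every $h\in\cH$, each continuation problem $(\mu,m)$, and every $\sigma$ that is $1$-optimal for it,
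\begin{equation}
\mu(\chi)\ge\ell^{-B},\qquad
\int\chi(u)\,\E_u^\sigma\bigl[G(N(h)+N')-G(N(h))\bigr]\,\mu(du)\le b\,\mu(\chi).\label{eq:hypothesis}
\end{equation}
Then, with $P_\theta$-probability at least $1-3\ell^{-B}$,
\[
\sum_{t<T:\,h_t\in\cH}\bigl[G(N(h_{t+1}))-G(N(h_t))\bigr]\le Cb\ln\ell .
\]
\end{proposition}
\begin{proof}
Each summand is a function of $h_t$ because $\pi$ is deterministic. We apply Lemma~\ref{lem:tail} separately to $[0,t_1)$, $[t_1,t_2)$, and $[t_2,T)$, conditioning on the history at the start of each window. It suffices to obtain budget $b$ and evidence $C\ln\ell$ in each.

In the first and last windows, take $Q$ from $\chi w$. The continuation of $\pi$ is optimal, so \eqref{eq:hypothesis} gives the budget. Within either window, $t+1$ varies by a factor at most $\ell^C$. Lemma~\ref{lem:typical}(a) and \eqref{eq:evidence} give the evidence bound.

In the middle window, take $Q$ from $\chi w^\phi$. The evidence bound follows from the estimate on $Z^\phi$. To obtain the budget, consider a good $h$ in this window with $a=\pi(h)\ne a^\star$, and let $h'$ be the next history. Bellman's equation reads
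\[
\cR(w_h,T-|h|)=w_h(\Delta_a)+\E_{w_h}\cR(w_{h'},T-|h'|).
\]
Apply Proposition~\ref{prop:compare} at $h$ and at every $h'$. Replacing $w_h$ by $w_h^\phi$ changes the immediate cost and each leaf probability by at most $C\delta$. Since $W(h')\le\ell^C$, a sufficiently small $\delta$ gives
\begin{equation}
W(h)\ge w_h^\phi(\Delta_a)+\E_{w_h^\phi}W(h')-3\ell^{-B-1}.\label{eq:bellman}
\end{equation}

Now fix $h\in\cH$ in the window and define a policy $\sigma$ for $(w_h^\phi,T)$. It simulates $\pi$ from $h$, generating the outcomes of $a^\star$ privately from $\phi$ and playing deviations in the real environment. At the first simulated history that is not good or has length $t_2$, it switches to an optimal policy for the informed posterior. Its remaining regret is at most the value of $W$ at that history.

Private episodes cost nothing and leave $W$ unchanged. There are at most $\ell^B+1$ deviations before the switch. Summing \eqref{eq:bellman} shows that $\sigma$ is $1$-optimal. Under every $(\phi,v)$, its simulated history has exactly the law of $\pi$'s history until the switch. No later history in the window belongs to $\cH$. Since $G$ is nondecreasing, \eqref{eq:hypothesis} for $\sigma$ gives the required budget for $\pi$.
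\end{proof}

\section{From budgets to the exact constant}\label{sec:constant}
The transfer still loses a factor $\ln\ell$. We therefore apply it to the part of the regret that does not advance an optimal experiment. Define
\[
X(N)=\inf\{\langle\Delta,M\rangle:M\ge N,\ K(M)\ge\ell\},\qquad
\Phi(N)=X(N)-\langle\Delta,N\rangle .
\]
The completion cost $\Phi$ is nonnegative and nonincreasing. The total cost $X$ is nondecreasing, with $X(0)=\GL(\theta)\ell$. We call its increments \emph{waste}.

Let $C_1$ be the exponent in Lemma~\ref{lem:mass}(ii), and set
\[
\epsilon=\ell^{-1/(2C_1+8)},\qquad s=\epsilon^{1/(2k)},\qquad \beta=\sqrt s\,\ell,\qquad
C_0=\frac{4(\GL(\theta)+1)}{\Delta_{\min}}.
\]
Note that $s^k=\sqrt\epsilon$ and $\sqrt\ell\le\beta\le\ell^{1-c}$. The \emph{imbalance} of a history is
\[
e(h)=\max_{j\in J,\,x}\Bigl|n_{jx}-\psi_{jx}\sum_{a\ne a^\star}N_a(h)p_{aj}\Bigr|.
\]
Call $h$ \emph{balanced} if $D(h)\le C_0\ell$ and $e(h)\le s\ell/2$. If $|u-\theta|\le\epsilon$, each deviation changes the expression inside the absolute value by a bounded amount with conditional mean $O(\epsilon)$. Plays of $a^\star$ leave it unchanged. For any policy and any fixed $C'$, Azuma's maximal inequality gives
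\begin{equation}
P_u\bigl(e\text{ grows by more than }s\ell/2\text{ within the next }C'\ell\text{ deviations}\bigr)\le Ce^{-cs^2\ell}.\label{eq:azuma}
\end{equation}

\begin{lemma}[Counts determine the posterior exponent]\label{lem:exponent}
Fix $C'$. Suppose $D(h)\le C'\ell$ and $e(h)\le s\ell$, and put $N=N(h)$. For any $y$, let $\nu$ have density proportional to $\omega(y,v)L_h^J(v)$. Then
\[
\nu(\Lambda_s^+)\le e^{-K(N)+\beta},\qquad
\min\{\nu(\Lambda_s^-),Y(h)\}\ge e^{-K(N)-\beta}.
\]
\end{lemma}
\begin{proof}
If $\Lambda$ is empty, then so is $\Lambda_s^+$ by (R1), and the claims are trivial. Otherwise, let $\bar L(v)=\exp(-\sum_{a,j}N_ap_{aj}\KL(\psi_j\Vert v_j))$. Both $\bar L$ and $L_h^J$ are multiples of monomials of degree $O(\ell)$, and their exponents differ by $O(s\ell)$. On $\{v\ge s^k\one\}$, their logarithms therefore differ by $O(s\ell\ln(1/s))=o(\beta)$.

The factor in \eqref{eq:thick} is also $e^{o(\beta)}$. Since $\Lambda_s^-\subseteq\Lambda\subseteq\Lambda_s^+$ and $\sup_\Lambda\bar L=e^{-K(N)}$, applying \eqref{eq:thick} to $L_h^J$ and to $\bar L$ gives
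\[
\sup_{\Lambda_s^+}L_h^J\le e^{-K(N)+o(\beta)},\qquad
\int_{\Lambda_s^-}L_h^J\,dv\ge e^{-K(N)-o(\beta)}.
\]
Replacing any $v$ by $(1-s)v+s\psi$ and using $\bar L\le1$ shows that $\sup L_h^J\le e^{o(\beta)}$. With \eqref{eq:smallball}, this makes the normalizer of $\nu$ equal to $e^{o(\beta)}$. Finally, $\Lambda_s^-\subseteq\Lambda_{s_0}^-$ gives the claim about $Y$.
\end{proof}

Let $\chi^+(u)$ be the acceptance probability of a test of radius $\epsilon$ that plays every decision $\lceil\epsilon^{-3}\rceil$ times. Set $\chi(u)=\chi^+(u)\one\{|u-\theta|\le\epsilon\}$. Then $\chi\ge1/2$ when $|u-\theta|\le c_0\epsilon$, and $\chi^+-\chi\le Ce^{-c/\epsilon}$ everywhere.

\begin{proposition}[A sublogarithmic budget for waste]\label{prop:waste}
Let $h$ be good and balanced, with $N=N(h)$. If $\sigma$ is $1$-optimal for either continuation problem $(\mu,m)$, then
\[
\int\chi(u)\,\E_u^\sigma[X(N+N')-X(N)]\,\mu(du)\le C\beta\,\mu(\chi)+C\epsilon^{-3}.
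\]
\end{proposition}
\begin{proof}
Lemma~\ref{lem:typical}(c) gives $\int R_m^\sigma\,d\mu\le\ell^C$.

\emph{Step 1. The policy spends little more than $\Phi(N)$.} By superadditivity of $K$, there is a nonnegative integer vector $\eta$ with
\[
K(N+\eta)\ge\ell+\beta,\qquad \langle\Delta,\eta\rangle\le\Phi(N)+C\beta .
\]
Define $\rho$ as follows. It plays the deviations $\eta$, extending $h$ to $h'$. It then runs a test of radius $\epsilon^{3/4}$ using $\lceil\ell^2\rceil$ plays of $a^\star$ alone. If $e(h')\le s\ell$ and the test accepts, it commits to $a^\star$. Otherwise, it discards the new data and starts $\sigma$.

If $|y-\phi|>\epsilon^{3/4}$, commitment has probability at most $T^{-2}$. If $|y-\phi|\le\epsilon^{3/4}$ and $\Delta_\star(y,v)>0$, then $v\in\Lambda_s^+$. At each $h'$ permitting commitment, Lemma~\ref{lem:exponent} bounds the posterior probability of that set by $1/T$. Commitment therefore contributes at most $2$ to $\int R_m^\rho\,d\mu$.

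For $|u-\theta|\le\epsilon$, the deviations $\eta$ cost at most $\Phi(N)+C\beta$ and the test costs nothing. By \eqref{eq:azuma}, the probability of starting $\sigma$ is smaller than every negative power of $\ell$. For all other $u$, the weight $\chi^+(u)$ is that small, while the cost apart from commitment is at most $C\ell^2+R_m^\sigma(u)$. Hence $\int\chi^+R_m^\rho\,d\mu\le(\Phi(N)+C\beta)\mu(\chi)+3$. Lemma~\ref{lem:screen} yields
\begin{equation}
\int\chi R_m^\sigma\,d\mu\le(\Phi(N)+C\beta)\,\mu(\chi)+C\epsilon^{-3}.\label{eq:spend}
\end{equation}

\emph{Step 2. The policy finishes the experiment.} Let $h''$ be $h$ followed by the run of $\sigma$. Let $\mu''$ be the resulting posterior and let $D'$ be the number of new deviations. Define
\[
F=\{D'\le C_0\ell,\ e(h'')\le s\ell,\ K(N+N')\le\ell-3\beta\}.
\]
If $m<T/2$, then $|h|>T/2$. Equation~\eqref{eq:good} and Lemma~\ref{lem:exponent} give $K(N)\ge\ell-2\beta$, so $F$ is empty.

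Suppose $m\ge T/2$. On $F$, the policy plays $a^\star$ at least $T/4$ times. Also $\Delta_\star(y,v)\ge s^k/2$ when $|y-\phi|\le\epsilon$ and $v\in\Lambda_s^-$. Applying Lemma~\ref{lem:exponent} conditionally on $y$ gives, on $F$,
\[
\mu''(\Delta_\star)\ge\frac{s^ke^{2\beta}}{2T}\,\mu''(|y-\phi|\le\epsilon)\ge\frac{s^ke^{2\beta}}{2T}\,\mu''(\chi).
\]
Conditioning the regret on $h''$ now gives $\ell^C\ge\frac18s^ke^{2\beta}\,\E_\mu^\sigma[\chi\one_F]$. Let $F^+$ be the union of $F$ and $\{D'\le C_0\ell,\ e(h'')>s\ell\}$. With \eqref{eq:azuma}, we obtain $\E_\mu^\sigma[\chi\one_{F^+}]\le1/\ell$ for every $m$.

\emph{Step 3. The difference is waste.} Fix $|u-\theta|\le\epsilon$. Put $H=X(N+N')-X(N)$, so that $0\le H\le\langle\Delta,N'\rangle$. The realized regret $r=\sum_aN_a'\Delta_a(u)$ is at least $(1-C\epsilon)\langle\Delta,N'\rangle$. We claim that
\begin{equation}
H/2\le r-\Phi(N)+C\beta+C\ell\,\one_{F^+}.\label{eq:pathwise}
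\end{equation}
If $D'>C_0\ell$, then $\Phi(N)\le\langle\Delta,N'\rangle/4$, which gives the claim. On $F^+$, it follows from $\Phi(N)\le C\ell$. In the remaining case, $K(N+N')>\ell-3\beta$. Superadditivity gives $\Phi(N+N')\le C\beta$, and therefore
\[
H=\langle\Delta,N'\rangle+\Phi(N+N')-\Phi(N)\le r-\Phi(N)+C\beta .
\]
Multiply \eqref{eq:pathwise} by $\chi$, take expectations, and apply \eqref{eq:spend} and Step~2.
\end{proof}

\begin{theorem}[Bayes-optimal policies attain the Graves--Lai bound]\label{thm:main}
Let the prior satisfy \eqref{eq:prior} and let $\theta$ be regular. There are $c,C>0$ such that, for all large $T$, every Bayes-optimal policy $\pi$ for horizon $T$ satisfies
\[
\bigl|R_T^\pi(\theta)-\GL(\theta)\ln T\bigr|\le C(\ln T)^{1-c}.
\]
\end{theorem}
\begin{proof}
\emph{Step 1. Upper bound with high probability.} Let $\cH$ consist of the good, balanced histories at which both $w_h(\chi)$ and $w_h^\phi(\chi)$ are at least $\epsilon^{C_1+1}$. Since $\epsilon^{-C_1-4}=\sqrt\ell\le\beta$, Proposition~\ref{prop:waste} verifies \eqref{eq:hypothesis} with $G=X$ and $b=C\beta$.

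By Lemma~\ref{lem:good}, Lemma~\ref{lem:mass}(ii), \eqref{eq:azuma}, and Proposition~\ref{prop:transfer}, there is an event $\mathcal E$ of probability at least $1-C\epsilon^2$ with two properties. Every $h_t$ with $D(h_t)\le C_0\ell$ belongs to $\cH$, and the waste incurred at histories in $\cH$ is at most $C\beta\ln\ell$. On $\mathcal E$, up to and including any first time that $D$ exceeds $C_0\ell$,
\[
\Delta_{\min}D(h_t)\le\langle\Delta,N(h_t)\rangle\le X(N(h_t))\le\GL(\theta)\ell+C\beta\ln\ell .
\]
The choice of $C_0$ rules out such a time. The display therefore holds at $t=T$.

\emph{Step 2. Lower bound.} On $\mathcal E$, the final history is good and balanced. Equation~\eqref{eq:good} and Lemma~\ref{lem:exponent} give $K(N(h_T))\ge\ell-2\beta$. Homogeneity gives $\langle\Delta,N(h_T)\rangle\ge\GL(\theta)(\ell-2\beta)$.

\emph{Step 3. The exceptional event.} For $1\le z\le\ell^B$, apply Proposition~\ref{prop:transfer} with weight $\one_U$ and $G(N)=\sum_aN_a$. Use the good histories at which both posteriors give $U$ mass at least $1/z$. Equation~\eqref{eq:coarsebudget} supplies $b=Cz\ell$. Lemmas~\ref{lem:good} and~\ref{lem:mass}(i) then give
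\[
P_\theta(D_T>Cz\ell\ln\ell)\le Cz^{-1-\gamma}+C\ell^{-B}.
\]
Put $x_0=C\epsilon^{-1}\ell\ln\ell$. Using \eqref{eq:truncate},
\[
\E_\theta[D_T;\,\mathcal E^c]\le C+x_0P_\theta(\mathcal E^c)+\int_{x_0}^{\ell^B}P_\theta(D_T>x)\,dx
\le C+C(\epsilon+\epsilon^\gamma)\ell\ln\ell .
\]
All error terms are $O(\ell^{1-c})$, and $R_T^\pi(\theta)=\E_\theta\langle\Delta,N(h_T)\rangle$.
\end{proof}

\section{Application to episodic reinforcement learning}\label{sec:mdp}
Consider a finite episodic MDP whose states are arranged in layers, with one initial state and one terminal state. Each state-action pair $(\st,\ac)$ has a known nonempty set of possible successors in the next layer. Discard states that these sets make unreachable. Each pair is a source whose outcome $(r,\st')$ consists of a reward in $\{0,1\}$ and a possible successor. All of these outcome distributions are unknown.

The decisions are the trees of deterministic policies that may depend on the history within the episode. Thus $\pi$ is the exact Bayes-adaptive policy, including its ability to learn within an episode. Dividing returns by the episode length puts them in $[0,1]$. This rescales regret and $\GL(\theta)$ equally, so we use the original units below.

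\begin{corollary}[Bayes-adaptive MDPs]\label{cor:mdp}
Let the prior satisfy \eqref{eq:prior}.
\begin{enumerate}[label=(\roman*),leftmargin=*,itemsep=1pt]
\item For any successor sets, Theorem~\ref{thm:main} applies at every $\theta$ outside the zero set of a polynomial that does not vanish identically on $\Theta$.
\item If every successor set is the whole next layer, it applies at every interior $\theta$ with a unique optimal action in each state. With $V^\star$ and $Q^\star$ the optimal value functions at $\theta$,
\[
\lim_{T\to\infty}\frac{R_T^\pi(\theta)}{\ln T}
=\sum_{(\st,\ac)\text{ suboptimal}}\frac{V^\star(\st)-Q^\star(\st,\ac)}{\mathcal K(\st,\ac)},
\]
where $\mathcal K(\st,\ac)=\inf\{\KL(\theta_{\st\ac}\Vert p):\E_p[r+V^\star(\st')]>V^\star(\st)\}$.
\end{enumerate}
\end{corollary}
\begin{proof}
Let $\cA_0$ consist of the trees of Markov policies. It always contains an optimal decision, and no path repeats a source. Two distinct Markov trees first differ at some state. Moving mass from $(0,\st')$ to $(1,\st')$ in the source used there by one tree raises its value and leaves the other value unchanged. Their value polynomials are therefore distinct. Outside an algebraic hypersurface, $\theta$ is interior and has a unique optimal Markov tree. The optimal action is then unique at every state on that tree, so it is the unique optimal decision.

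When $a^\star$ is unique, it is Markov. At least one of the two sources in the preceding argument then belongs to $J$. Perturbing that source proves (R2).

For (i), suppose (R1) fails at $v$. Then $g(\phi,\cdot)\le0$ near $v$, and both $a^\star$ and another tree are optimal at $(\phi,v)$. Take a node at which they first differ. It is reached with a positive probability that depends only on $\phi$. Let $F^\star(\phi)$ and $F(\phi,v)$ be the future values of their subtrees. Optimality makes these values equal at $v$. Grafting the second subtree onto $a^\star$ shows that $F(\phi,\cdot)\le F^\star(\phi)$ near $v$.

Consider the smallest face of $\Theta_J$ containing $v$, and drop one coordinate from each of its simplices. The polynomial $F(\phi,\cdot)$ has degree at most one in each remaining coordinate, so it is harmonic. It has an interior local maximum and is therefore constant on the face. Hence $F(\phi,v_0)=F^\star(\phi)$ at a vertex $v_0$. This polynomial equation in $\phi$ is nontrivial, since only its right side depends on the reward of $a^\star$'s action at that node. There are finitely many choices of trees, nodes, and vertices, which proves (i).

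For (ii), $a^\star$ visits every state with positive probability, and its value function depends only on $\phi$. It is optimal at $(\phi,v)$ exactly when
\[
\E_{v_{\st\ac}}[r+V^\star(\st')]\le V^\star(\st)\qquad\text{for all }(\st,\ac)\in J,
\]
and it is uniquely optimal exactly when all these inequalities are strict. Interiority gives $V^\star(\st)<1+\max_{\st'}V^\star(\st')$, with the maximum over the next layer. An equality can therefore be turned into a violation by an arbitrarily small perturbation. This proves (R1).

Put $M_j=\sum_aN_ap_{aj}$ for $j\in J$. The description of $\Lambda$ gives $K(N)=\min_jM_j\mathcal K(j)$. Telescoping the Bellman equations gives
\[
\langle\Delta,N\rangle=\sum_{(\st,\ac)\in J}M_{\st\ac}\bigl(V^\star(\st)-Q^\star(\st,\ac)\bigr).
\]
The policy that differs from $a^\star$ only at $j$ uses no other source in $J$. The $M_j$ can thus be chosen independently, and \eqref{eq:gl} equals the stated sum.
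\end{proof}

With restricted successor sets, informative states may be reachable only through several costly actions. The constant in (i) then need not split over state-action pairs. The theorem shows that the Bayesian policy matches the value of this navigation problem to first order.

\section{Scope, limitations, and open problems}
\paragraph{Environments.}
Zero transition probabilities must be known to the learner, because the true parameter is assumed to be interior. Dynamics shared across stages allow a path to repeat a source. Theorem~\ref{thm:coarse} covers that case, but Theorem~\ref{thm:main} uses (R2) to control near ties. Parameters with several optimal decisions are not covered.

\paragraph{Horizon and computation.}
The policy knows $T$, so the limit concerns a sequence of policies. The remainder depends on the environment and the prior, and we do not bound that dependence by a polynomial in the size of the MDP. The results also give no efficient way to compute the policy.

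\paragraph{Approximate agents.}
Example~\ref{ex:exante} shows that a small excess training loss does not certify the regret of a meta-learned agent in a given task. The proof of Theorem~\ref{thm:coarse} does apply to any deterministic policy that is $1$-optimal after every history it can reach. Our proof of the exact constant also uses Bellman's equation.

\paragraph{Open problems.}
It remains to determine whether the exact constant persists with unknown transition supports, with dynamics shared across stages, and without episodic resets. The true order of the remainder in Theorem~\ref{thm:main} is a further question.

\section{Conclusion}
Bayesian optimality holds after every history, and a short test restricts each of these guarantees to a neighborhood of the true environment. The restricted guarantees transfer to that environment at a cost linear in the evidence. Comparison with a learner who knows the parameters observed under the optimal decision reduces this cost to $O(\ln\ln T)$. Wasted exploration is then of lower order, and the exact Bayes-adaptive policy attains the Graves--Lai constant.

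\appendix
\section{Supporting results}\label{app:support}
These estimates use only the definitions in Section~\ref{sec:setup}.

\subsection{Likelihood and posterior mass near the true parameter}
\begin{lemma}[Likelihood envelope]\label{lem:laplace}
Suppose source $i$ has $n$ draws and $|n_{ix}-n\theta_{ix}|\le\sqrt{n\ln z}$ for every $x$, where $z\ge2$. Then
\[
L_{i,h}(u_i)\le z^Ce^{-n|u_i-\theta_i|^2}\quad\text{everywhere},\qquad
L_{i,h}(u_i)\ge z^{-C}\quad\text{if }|u_i-\theta_i|\le c/\sqrt{n+1}.
\]
In particular, $z^{-C}\le(n+1)^{d_i/2}\int L_{i,h}\,du_i\le z^C$. The constants do not depend on $n$ or $z$.
\end{lemma}
\begin{proof}
The factors with exponents $\alpha_{ix}$ are bounded above, and they are bounded below near $\theta_i$. We may omit them and assume $n\ge1$. For the empirical distribution $\hat p$, the log likelihood ratio is $n\KL(\hat p\Vert\theta_i)-n\KL(\hat p\Vert u_i)$. The chi-squared bound makes the first term at most $C\ln z$. Pinsker's inequality gives
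\[
\KL(\hat p\Vert u_i)\ge2|\hat p-u_i|^2\ge|u_i-\theta_i|^2-2|\hat p-\theta_i|^2,
\]
which proves the upper bound. The log likelihood ratio also equals
\[
-n\KL(\theta_i\Vert u_i)+\sum_x(n_{ix}-n\theta_{ix})\ln(u_{ix}/\theta_{ix}).
\]
On the stated ball, this is at least $-C-C\sqrt{\ln z}$. Integration gives the last claim.
\end{proof}

\begin{lemma}[Persistent posterior mass]\label{lem:mass}
Let $q(\epsilon)$ be the smallest mass assigned to $\{|u-\theta|\le\epsilon\}$ by any $w_{h_t}$ or $w_{h_t}^\phi$ with $t\le T$. The following hold uniformly in $T$ and the policy.
\begin{enumerate}[label=(\roman*),leftmargin=*,itemsep=1pt]
\item For each fixed $\epsilon\in(0,1)$, there is $\gamma>0$ with $\E_\theta[q(\epsilon)^{-1-\gamma}]\le C$.
\item There are constants $C_1,C$ such that $P_\theta(q(\epsilon)<\epsilon^{C_1})\le C\epsilon^2$ for all small $\epsilon$.
\end{enumerate}
\end{lemma}
\begin{proof}
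Generate an independent infinite sequence of draws for each source. Let $q_{i,n}$ be the mass of the $\epsilon$-ball about $\theta_i$ under the Dirichlet law proportional to $L_{i,h}$ after $n$ draws. Since $\omega$ is bounded above and below, $q(\epsilon)\ge c\prod_i\inf_nq_{i,n}$. The factors are independent, so it suffices to treat one source.

For (i), put $\gamma=\epsilon/2$. For $n\ge1$, let $\hat p$ be the empirical distribution and set $\kappa=\KL(\hat p\Vert\theta_i)$. We have $\sup L_{i,h}\le Ce^{n\kappa}$. Concavity of the log likelihood gives $L_{i,h}(p')\ge ce^{\gamma n\kappa}$ at $p'=(1-\gamma)\theta_i+\gamma\hat p$. Up to a constant, this bound persists on $\{u_i\ge(1-\gamma/n)p'\}$. That set lies in the ball and has volume $(\gamma/n)^{d_i}$. Hence
\[
q_{i,n}\ge cn^{-d_i}e^{-(1-\gamma)n\kappa}.
\]
There are at most $(n+1)^{d_i}$ empirical distributions, each with probability at most $e^{-n\kappa}$. Those with $\kappa\ge n^{-1/2}$ contribute at most $Cn^Ce^{-\gamma^2\sqrt n}$ to $\E q_{i,n}^{-1-\gamma}$, which is summable in $n$. For the others, $q_{i,n}\ge1/2$ once $n$ is large, because the Dirichlet mean approaches $\theta_i$ uniformly and its variance is $O(1/n)$. Thus $\E\sup_nq_{i,n}^{-1-\gamma}<\infty$.

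For (ii), apply Lemma~\ref{lem:laplace} with $z=(n+2)/\epsilon$. By Hoeffding's inequality, its hypothesis holds for all $n$, except with probability $C\sum_n\epsilon^2/(n+2)^2\le C\epsilon^2$. For $n\le\epsilon^{-3}$, the two likelihood bounds give $q_{i,n}\ge\epsilon^C$. For $n>\epsilon^{-3}$, the mass outside the ball is at most $n^Ce^{-n^{1/3}}\le1/2$.
\end{proof}

\subsection{A fallback policy}
\begin{lemma}[Integrated regret of UCB]\label{lem:ucb}
Assume (R2), and let $\rho_0$ run UCB1 on the decisions in $\cA_0$. Then
\[
\int R_T^{\rho_0}(u)\,du\le\ell^C,\qquad \int R_T^{\rho_0}(y,v)\,dv\le\ell^C
\]
for every $y$ in a fixed neighborhood of $\phi$. If $g(u)\le-r<0$, then $R_T^{\rho_0}(u)\le C\ell/r$.
\end{lemma}
\begin{proof}
For rewards in $[0,1]$, UCB1 plays an arm with gap $x>0$ at most $8\ell/x^2+1+\pi^2/3$ times in expectation, where $\pi$ here is the numerical constant \citep[proof of Theorem~1]{auer2002}. This proves the last claim. Since no arm is played more than $T$ times, it also gives
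\[
R_T^{\rho_0}(u)\le C\ell\sum_{b\ne b'\in\cA_0}\frac1{\max\{|f_b(u)-f_{b'}(u)|,1/T\}}.
\]
Drop one coordinate from each simplex. Every difference $f_b-f_{b'}$ then has degree at most one in each variable. For bounded real numbers $p_0,p_1$,
\[
\int_0^1\frac{dx}{\max\{|p_0+xp_1|,1/T\}}\le\frac{C\ell}{\max\{|p_0|,|p_1|,1/T\}}.
\]
This is immediate if $|p_1|\le|p_0|/2$ or both numbers are at most $1/T$ in absolute value. Otherwise, substitute $p_0+xp_1$ for the integration variable.

Integrate one variable at a time, keeping whichever of $p_0,p_1$ contains a chosen nonzero coefficient. For a polynomial $p$ in $d$ such variables, with bounded coefficients and one coefficient bounded away from zero, this gives $\int_{[0,1]^d}\max\{|p|,1/T\}^{-1}\le C\ell^d$. By (R2), each $f_b-f_{b'}$ has such a coefficient as a polynomial in $u$. By continuity, it also has one as a polynomial in $v$, uniformly for $y$ near $\phi$. Both integral bounds follow.
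\end{proof}

\end{document}
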